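# Exact error order and time to divergence of the ensemble transform Kalman filter with small ensembles for randomly forced dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data assimilation, the ensemble transform Kalman filter (ETKF) is usually run with multiplicative covariance inflation and with fewer members than state variables. It is widely expected to reach the accuracy of the observations once the members outnumber the nonnegative Lyapunov exponents. We determine the exact order of its error for fully observed dissipative dynamics on $\mathbb R^m$ driven by a known i.i.d. forcing. The ensemble size is any $2\le N\le m$, the inflation factor is sufficiently large, and the noise level $\gamma$ is small. We assume that the model is nonlinear, that the forcing acts nondegenerately on tangent directions, and that it occasionally makes the dynamics contract. The error is governed by an exponent $\kappa\in[0,\infty]$, which we express through the first $N$ singular values of the tangent dynamics. If $0<\kappa<\infty$, a well-initialized filter loses the true state after a mean time of exact order $\gamma^{-2\kappa}$, and the time-averaged mean squared error has exact order $\gamma^{2\min\{1,\kappa\}}$. This error is $O(\gamma^2)$ if and only if the *expectation* of the $N$th singular value does not grow exponentially. A negative $N$th Lyapunov exponent is not sufficient. We verify the assumptions for the Lorenz '96 and Galerkin Navier–Stokes equations with frequent observations and suitable random kicks, whose variance may be arbitrarily small.

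## 1. Introduction

A filter estimates the state of a dynamical system from a stream of noisy observations. Each cycle advances the current estimate with a model and then corrects it with the newest observation. Ensemble Kalman filters compute the correction from the sample covariance of $N$ model states. The ensemble transform Kalman filter (ETKF) [6] does this deterministically, and it is commonly combined with multiplicative inflation, which enlarges the ensemble deviations by a fixed factor.

In applications, $N$ is far smaller than the state dimension $m$. The correction lies in the $(N-1)$-dimensional span of the deviations, and multiplicative inflation does not change that span. The remaining error can therefore be removed only by the dynamics. The basic question is how large $N$ must be for this to happen.

Kelly, Law and Stuart [13] and Sanz-Alonso and Waniorek [17] obtained uniform-in-time error bounds for nonlinear models with additive inflation, which supplies the missing directions artificially. For multiplicative inflation, Takeda and Sakajo [19] gave a mean squared error bound of order $\gamma^2$, where $\gamma$ is the noise level. They assumed a covariance of full rank, hence $N>m$, and proposed that an ensemble covering the unstable directions should be enough.

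Several results support this proposal. For linear models, the Kalman covariance collapses onto the unstable–neutral subspace [7], and small square root ensembles are accurate for hyperbolic detectable systems [8]. González-Tokman and Hunt [10] proved a shadowing theorem for ensemble filters on uniformly hyperbolic nonlinear systems. Takeda and Miyoshi [18] related the minimum ensemble size for noise-level accuracy to the number of positive Lyapunov exponents in experiments with the Lorenz '96 equations. On the other hand, directions that are stable on average can expand for long periods. This amplifies model error in linear filters [11] and has been linked numerically to error bursts [2]. To our knowledge, the order of the error of a rank-deficient ETKF has not been determined for nonlinear dynamics without a hyperbolic splitting.

We determine it for fully observed dynamics with a known random forcing, under Assumptions 1–5 below. Let $\sigma_N^{(n)}$ be the $N$th singular value of the derivative of the model over $n$ cycles, and put
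$$
\lambda_N=\lim_{n\to\infty}\frac1n\,\mathbb E\log\sigma_N^{(n)},\qquad
\mu_N=\lim_{n\to\infty}\frac1n\log\mathbb E\,\sigma_N^{(n)}.
$$
The usual counting rule requires $\lambda_N<0$. We show that this condition is equivalent to a bound on the time-averaged mean squared error by *some* positive power of $\gamma$. The bound $O(\gamma^2)$ is equivalent to $\mu_N\le0$. Between these thresholds the error has order $\gamma^{2\kappa}$ with $0<\kappa<1$, and we identify $\kappa$. The same exponent gives the mean time to filter divergence. In particular, if the dynamics is chaotic, this time is at most polynomial in $1/\gamma$ for every $N\le m$. The upper error bounds need fewer assumptions. They show that, under weak forcing, the volume contraction condition of Constantin and Foias [9] guarantees tracking for a mean time of order at least $\gamma^{-2N}$.

The proof follows the distance from the true state to the affine hull of the ensemble. The analysis step does not change this distance. The curvature of the model feeds it at order $\gamma^2$, and the tangent dynamics multiplies it by a random factor. Rare amplifications from $\gamma^2$ to order one then occur with frequency $(\gamma^2)^\kappa$. The role of second-order terms in moving errors out of the unstable subspace was studied in [16]. Power laws determined by a zero of a moment Lyapunov function [1] go back to Kesten [14], and our sub- and supermartingales adapt the method of Baxendale and Stroock [3] for two-point motions.

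Section 2 describes the model and the filter and estimates one assimilation cycle. Section 3 proves the two main theorems and applies them to the Lorenz '96 and Galerkin Navier–Stokes equations. Section 4 summarizes the results and their limitations.

## 2. Data assimilation problem and algorithm

### 2.1. Notations

Fix $2\le N\le m$. We write $|\cdot|$ for Euclidean and operator norms and $B(\rho)$ for the closed ball of radius $\rho$ about the origin. The singular values of a matrix $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. For a subspace $S$, the orthogonal projection onto $S^\perp$ is $Q_S$.

An ensemble $V=[v^{(n)}]_{n=1}^N$ has mean $\bar v$ and normalized deviations
$$X=(N-1)^{-1/2}[v^{(n)}-\bar v]_{n=1}^N .$$
Its covariance is $XX^*$, and $X\mathbf 1=0$ for $\mathbf 1=(1,\dots,1)^*$.

Let $\mathbb F$ be the compact manifold of flags $f=(S,S^+)$, where $S\subset S^+\subset\mathbb R^m$ have dimensions $N-1$ and $N$. Its rotation-invariant probability measure is $df$. An invertible matrix acts by $Af=(AS,AS^+)$. For a unit vector $z\in S^+\cap S^\perp$, define
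$$w(A,f)=|Q_{AS}Az|.$$
This is the factor by which $A$ multiplies the distance from points of $S^+$ to $S$. It satisfies $w(A'A,f)=w(A',Af)\,w(A,f)$ and $|A^{-1}|^{-1}\le w(A,f)\le|A|$.

For $s>0$ and $l=\lfloor s\rfloor$, put
$$
\varphi^s(A)=\sigma_N\sigma_{N-1}\cdots\sigma_{N-l+1}\,\sigma_{N-l}^{\,s-l},\tag{2.1}
$$
with the convention $\sigma_i=\sigma_1$ for $i<1$. Thus $\varphi^s=\sigma_N^s$ for $s\le1$, while $\varphi^N=\sigma_1\cdots\sigma_N$ is the largest expansion factor of $N$-dimensional volumes.

The positive constants $c,C$ may change from line to line. They may depend on the model, on $N$, and on exponents and thresholds fixed in a statement. They never depend on the noise level, the inflation factor, the time or the initial state.

### 2.2. State space model

The true state and the observations are
$$
u_j=\Psi_j(u_{j-1}),\qquad y_j=u_j+\gamma\xi_j,\qquad j\ge1.\tag{2.2}
$$
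The maps $\Psi_j$ are i.i.d. copies of a random map $\Psi$ of $\mathbb R^m$. They are known to the filter, so they represent an external forcing and not a model error. The $\xi_j\sim\mathcal N(0,I)$ are independent of each other and of the maps. We write $\Psi^n=\Psi_n\circ\dots\circ\Psi_1$.

**Assumption 1.** There are a compact set $\mathcal A\ni u_0$ and constants $L\ge1$, $C_0>0$, $\theta_0\in(0,1)$ such that, almost surely, $\Psi$ is $C^3$, $\Psi(\mathcal A)\subset\mathcal A$, and for all $v\in\mathbb R^m$,
$$
|D\Psi(v)|,\ |D\Psi(v)^{-1}|\le L,\qquad |D^2\Psi(v)|,\ |D^3\Psi(v)|\le C_0,\qquad |\Psi(v)|\le\theta_0|v|+C_0 .
$$

For the equations in Section 3.4, these global bounds are obtained by cutting off the nonlinearity far from the true state.

### 2.3. The ETKF with multiplicative inflation

**Definition 2.1.** Given $V_{j-1}$, let $\hat v_j$ and $\hat X_j$ be the mean and the normalized deviations of the prediction ensemble $[\Psi_j(v_{j-1}^{(n)})]_{n=1}^N$. Put $\hat C_j=\hat X_j\hat X_j^*$. For an inflation factor $\alpha\ge1$, the analysis ensemble $V_j$ is determined by
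$$
\begin{gathered}
\bar v_j=\hat v_j+K_j(y_j-\hat v_j),\qquad K_j=\alpha^2\hat C_j(\alpha^2\hat C_j+\gamma^2I)^{-1},\\
X_j=\alpha\hat X_j\big(I+\alpha^2\gamma^{-2}\hat X_j^*\hat X_j\big)^{-1/2}.
\end{gathered}\tag{2.3}
$$

This is the algorithm studied in [19]. The analysis preserves the range of $\hat X_j$ and maps each singular value $\sigma$ to $\alpha\sigma(1+\alpha^2\sigma^2/\gamma^2)^{-1/2}$. We call an ensemble *admissible* if
$$\gamma/2\le\sigma_{N-1}(X)\le\sigma_1(X)\le\gamma .$$
One analysis step makes any prediction ensemble with $\sigma_{N-1}(\hat X)\ge\gamma/\alpha$ admissible. For small $\gamma$, this covers every fixed affinely independent prediction ensemble.

**Assumption 2.** The ensemble $V_0$ is admissible, $\alpha\ge5L^{3/2}$, and $0<\gamma\le\gamma_0$. In each statement, $\gamma_0$ is a sufficiently small constant with the same dependence as $c$.

We split the filtering error into its components along and across the ensemble:
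$$
e_j=\bar v_j-u_j=p_j+q_j,\qquad p_j\in S_j:=\operatorname{Ran}X_j,\qquad q_j=Q_{S_j}e_j .
$$
The pair $(u_j,V_j)$ is a Markov chain. When considering one cycle, we omit the time index and mark the new state by a prime. The symbols $\Psi,\xi,K,\hat X$ and $\hat e=\hat v-\Psi(u)$ then refer to that cycle.

**Lemma 2.2.** *Under Assumptions 1 and 2, admissibility is preserved. The gain $K$ vanishes on $(S')^\perp$ and has eigenvalues in $[1/2,1]$ on $S'$. The variables $u',S',q'$ do not depend on $\xi$. With $A=D\Psi(u)$,*
$$|Q_{S'}D\Psi(\bar v)p|\le C\gamma|p|,\qquad |Q_{S'}-Q_{AS}|\le C(\gamma+|e|),\tag{2.4}$$
$$q'=Q_{S'}\hat e=Q_{AS}Aq+O(|e|^2+\gamma^2),\tag{2.5}$$
$$|p'-\gamma K\xi|\le\tfrac12|e|+\gamma,\tag{2.6}$$
$$|e'|\le|\Psi(\bar v)-\Psi(u)|+\gamma(1+|\xi|),\qquad |q'|\le L|e|+\gamma.\tag{2.7}$$

*Proof.* Taylor's formula gives
$$\hat v=\Psi(\bar v)+O(\gamma^2),\qquad \hat X=D\Psi(\bar v)X+O(\gamma^2).$$
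Hence $\sigma_{N-1}(\hat X)\ge\gamma/(3L)\ge\gamma/\alpha$. Since $\hat X\mathbf 1=0$, the rank is exactly $N-1$, and $V'$ is admissible. On $S'$, the eigenvalues of $I-K$ are at most $9L^2/\alpha^2\le1/(2L)$. Now
$$e'=(I-K)\hat e+\gamma K\xi,\qquad |\hat e|\le|\Psi(\bar v)-\Psi(u)|+C\gamma^2\le L|e|+C\gamma^2 .$$
These relations give (2.6), (2.7) and $q'=Q_{S'}\hat e$.

Every $z\in S$ equals $X\zeta$ for some $|\zeta|\le2|z|/\gamma$. Therefore
$$Q_{S'}D\Psi(\bar v)z=Q_{S'}\big(D\Psi(\bar v)X-\hat X\big)\zeta=O(\gamma|z|).$$
This proves the first part of (2.4). As $|D\Psi(\bar v)-A|\le C_0|e|$, every unit vector of $AS$ is within $C(\gamma+|e|)$ of $S'$. The two spaces have the same dimension, so the second part follows. Finally, $\hat e=Ae+O(|e|^2+\gamma^2)$ and $Q_{AS}Ap=0$ give (2.5). ∎

Since (2.5) contains no term of order $\gamma$, the natural scale of $q$ is $\gamma^2$, whereas that of $p$ is $\gamma$.

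## 3. Upper and lower bounds for the filtering error

For $\delta>0$, we define the divergence time
$$\tau_\delta=\inf\{j\ge0:|e_j|>\delta\}.$$
For a function $G$ of the filter state, $\mathbb EG'$ denotes its expectation after one cycle, and $\mathcal LG=\mathbb EG'-G$.

### 3.1. Growth rate of the uncorrected error

On $\mathcal X=\mathcal A\times\mathbb F$, consider the Markov chain $(u,f)\mapsto(\Psi(u),D\Psi(u)f)$ and the operators
$$
P_sg(u,f)=\mathbb E\big[w(D\Psi(u),f)^s\,g(\Psi(u),D\Psi(u)f)\big],\qquad s\ge0 .
$$
The transition operator is $P=P_0$. By Assumption 1, each $P_s$ is bounded on $C(\mathcal X)$ and on the space of Lipschitz functions. We require the forcing to spread the flag over a set of positive measure.

**Assumption 3.** There are $n_0\ge1$ and a finite Borel measure $\pi$ on $\mathcal A$ with the following property. For every $\varepsilon>0$ there is $C_\varepsilon$ such that
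$$\sup P^{n_0}g\le\varepsilon\sup g+C_\varepsilon\int g\,d\pi\,df$$
for all bounded measurable $g\ge0$.

Define
$$
\Lambda(s)=\limsup_{n\to\infty}\frac1n\log\sup_{u\in\mathcal A}\mathbb E\,\varphi^s(D\Psi^n(u)),\qquad
\kappa=\sup\{s>0:\Lambda(s)<0\},\tag{3.1}
$$
with $\Lambda(0)=0$ and $\sup\emptyset=0$.

**Lemma 3.1.** *Under Assumptions 1 and 3, the spectral radius of $P_s$ on $C(\mathcal X)$ is $e^{\Lambda(s)}$, the operator $P_s^{2n_0}$ is compact, and $\Lambda$ is finite and convex.*

*Proof.* We have $P_s^n1(u,f)=\mathbb E\,w(D\Psi^n(u),f)^s$. Put
$$a_n=\sup P_s^n1,\qquad \tilde a_n=\sup_u\int P_s^n1(u,f)\,df .$$
Since $\log(\sigma_1/\sigma_N)\le2n\log L$ for $D\Psi^n$, Lemma A.1 shows that $\limsup n^{-1}\log\tilde a_n=\Lambda(s)$. Assumption 3 gives
$$
L^{-sn_0}a_n\le a_{n+n_0}\le L^{sn_0}\big(\varepsilon a_n+C_\varepsilon\pi(\mathcal A)\tilde a_n\big).
$$
With $\varepsilon=L^{-2sn_0}/2$, we obtain $\tilde a_n\le a_n\le C\tilde a_n$. This identifies the spectral radius $\lim a_n^{1/n}\in[L^{-s},L^s]$. Convexity follows from Hölder's inequality.

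Let $(g_i)$ be bounded in $C(\mathcal X)$. Pass to a subsequence converging weakly-$*$ in $L^\infty(d\pi\,df)$. The kernel of $P_s^{n_0}$ is at most $L^{sn_0}$ times that of $P^{n_0}$, so it is absolutely continuous. Hence $P_s^{n_0}g_i$ converges pointwise and boundedly, and thus in $L^1$. A second application of Assumption 3 shows that $P_s^{2n_0}g_i$ is uniformly Cauchy. ∎

By convexity, $\Lambda<0$ on $(0,\kappa)$. If $0<\kappa<\infty$, then $\Lambda(\kappa)=0$ and $\Lambda>0$ on $(\kappa,\infty)$.

We next compare the filter with the chain on $\mathcal X$. For a constant $M\ge1$, write
$$
r=|q|,\qquad b=|p|^2+M\gamma^2,\qquad d=|e|^2+\gamma^2\le r^2+b,
$$
and $x=(u,(S,S\oplus\mathbb Rq))\in\mathcal X$. When $q=0$, expressions of the form $r^s\psi(x)$ are understood to be zero.

**Lemma 3.2.** *Suppose Assumptions 1 and 2. Let $s>0$ and $0<a\le\min\{s,1/2\}$. Let $\psi$ be $\frac12$-Hölder on $\mathcal X$, and put $H=r^s\psi(x)$. Then, for every $\varepsilon>0$,*
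$$
|\mathbb EH'-r^sP_s\psi(x)|\le C(r^{s-a}d^a+d^s)\le\varepsilon r^s+C_\varepsilon d^s.\tag{3.2}
$$
*For $|e|$ small enough, depending on $\varepsilon$, the last expression is at most $2\varepsilon r^s+C_\varepsilon b^s$. The constants so far do not depend on $M$. Moreover,*
$$
\mathbb E(b')^s\le(3/4)^sb^s+C(r^{2s}+\gamma^{2s}).\tag{3.3}
$$

*Proof.* Write $x=(u,f)$, $A=D\Psi(u)$ and $\tilde x=(\Psi(u),Af)$. Suppose first that $d\le cr$ with $c$ small. Since $|Q_{AS}Aq|=w(A,f)r\ge r/L$ and $\sqrt d\le d/r$, formulas (2.4) and (2.5) give
$$r'=w(A,f)\,r\,(1+O(d/r)),\qquad \operatorname{dist}(x',\tilde x)\le Cd/r .$$
Hence $|H'-r^sw(A,f)^s\psi(\tilde x)|\le Cr^s(d/r)^a$. If $d>cr$, both terms on the left are $O(d^s)$ by (2.5). Taking expectations and using Young's inequality proves (3.2). The next assertion follows from $d\le r^2+b$.

By (2.6),
$$
b'\le\tfrac12(|p|^2+r^2)+2\gamma^2(1+|\xi|)^2+M\gamma^2.\tag{3.4}
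$$
Now $|p|^2\le b$ and the inequality $(y+z)^s\le(3y/2)^s+(3z)^s$ give (3.3). ∎

### 3.2. Uniform error bounds

To bound the error for all time, we need the filter to recover after it loses the true state. Put
$$\ell(\Psi,u)=\sup_{v\ne u}\frac{|\Psi(v)-\Psi(u)|}{|v-u|}\le L .$$
The next assumption says that the dynamics contracts towards the true state with some positive probability, however small.

**Assumption 4.** There is $n_1\ge1$ such that
$$\inf_{u_0\in\mathcal A}\mathbb P\Big(\prod_{j=1}^{n_1}\ell(\Psi_j,u_{j-1})\le\tfrac12\Big)>0 .$$

**Lemma 3.3.** *Under Assumptions 1 and 2, there is $R_0$ such that, for every $t>0$,*
$$\mathbb E(|e_j|-R_0)_+^t\le C(\theta_0^{tj}|e_0|^t+\gamma^t).\tag{3.5}$$
*If Assumption 4 also holds, then for every $\delta>0$ there are $n\ge1$ and $c>0$ such that $\mathbb P(|e_n|\le\delta)\ge c$ whenever $|e_0|\le R_0+1$.*

*Proof.* By (2.7), $|e'|\le\theta_0|e|+C+\gamma|\xi|$. With $R_0=C/(1-\theta_0)$, this gives
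$$(|e'|-R_0)_+\le\theta_0(|e|-R_0)_++\gamma|\xi|,$$
and (3.5) follows by iteration.

We also have $|e'|\le\ell(\Psi,u)|e|+\gamma(1+|\xi|)$. Choose $i\ge1$ with $2^{-i}(R_0+1)\le\delta/2$, and let $n=in_1$. With probability bounded below, the event in Assumption 4 occurs in $i$ successive blocks and $|\xi_j|\le1$ for all $j\le n$. Then $|e_n|\le\delta/2+2nL^n\gamma\le\delta$. ∎

**Theorem 1.** *Suppose Assumptions 1–3, and let $0<s<\kappa$. There are $\delta_0>0$ and $\theta\in(0,1)$ with the following properties.*

*(i) For $0<\delta\le\delta_0$ and $j\ge1$,*
$$
\mathbb P(\tau_\delta\le j)\le C(|e_0|^s+j\gamma^{2s}),\qquad
\mathbb E\big[|e_j|^{2s};\,\tau_\delta>j\big]\le C(\theta^j+\gamma^{2s}).
$$

*(ii) If Assumption 4 also holds, then for every initial error and every $j\ge0$,*
$$\mathbb E|e_j|^{2s}\le C\big(\theta^j(1+|e_0|^{2s})+\gamma^{2s}\big).$$

*In particular, $\limsup_{j\to\infty}\mathbb E|e_j|^2=O(\gamma^2)$ under Assumptions 1–4 whenever $\Lambda(1)<0$.*

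*Proof.* By Lemma 3.1, there are $n$ and $\theta_1<1$ with $P_s^n1\le\theta_1^n$. The function $\psi=\sum_{i=0}^{n-1}\theta_1^{-i}P_s^i1\ge1$ is Lipschitz and satisfies $P_s\psi\le\theta_1\psi$. Take $M=1$ and set
$$U=r^s\psi(x)+kb^s .$$
In Lemma 3.2, choose $\varepsilon$ small, then $k$ large, and then $\delta_0\le1$ small. For some $\theta_2<1$, we obtain
$$\mathbb EU'\le\theta_2U+C\gamma^{2s}\qquad\text{when }|e|\le\delta_0.\tag{3.6}$$
We have $U\ge c\min\{1,|e|^{2s}\}$ everywhere, and $U\le C(|e|^s+\gamma^{2s})$ when $|e|\le1$. If $|e_0|\le\delta$, then (3.6) yields
$$\mathbb EU_{j\wedge\tau_\delta}\le U_0+Cj\gamma^{2s},\qquad \mathbb E[U_j;\tau_\delta>j]\le\theta_2^jU_0+C\gamma^{2s}.$$
This proves (i), the case $|e_0|>\delta$ being trivial.

For (ii), let $G=\min\{U,\beta\}$, where the constant $\beta>0$ is so small that $U<\beta$ implies $|e|\le\delta_0$. Where $U<\beta$, we have $\mathbb EG'\le\theta_2G+C\gamma^{2s}$. Elsewhere, $\mathbb EG'\le\beta=G$. By Lemma 3.3, there is $n$ such that $G_n\le\beta/2$ with probability bounded below whenever $|e_0|\le R_0+1$. These facts give, for some $\theta_3<1$,
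$$
\mathbb EG_{j+n}\le\theta_3\,\mathbb EG_j+C\gamma^{2s}+\beta\,\mathbb P(|e_j|>R_0+1).
$$
We bound the last probability by (3.5) with $t=2s$ and iterate. The result follows from $|e|^{2s}\le CG+C(|e|-R_0)_+^{2s}$. ∎

### 3.3. Exact order of the error and of the divergence time

For matching lower bounds, we need all flags to be accessible and the model to bend at least one line.

**Assumption 5.**

(a) For every $x\in\mathcal X$ and every nonempty relatively open $O\subset\mathcal X$, there is $n\ge1$ with $P^n(x,O)>0$.

(b) There are $u_*\in\mathcal A$ and a unit vector $z$ such that $D^2\Psi(u_*)[z,z]\notin\mathbb R\,D\Psi(u_*)z$ with positive probability.

**Lemma 3.4.** *Suppose Assumptions 1 and 3–5.*

*(i) For each $s>0$ there is a strictly positive $\frac12$-Hölder function $\psi_s$ with $P_s\psi_s=e^{\Lambda(s)}\psi_s$. Moreover, $\Lambda(s)=\lim n^{-1}\log\mathbb E\varphi^s(D\Psi^n(u))$ for every $u\in\mathcal A$. In particular, $\Lambda(1)=\mu_N$.*

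*(ii) The limit $\lambda_N=\lim n^{-1}\mathbb E\log\sigma_N(D\Psi^n(u))$ exists and does not depend on $u$. We have $\kappa>0$ if and only if $\lambda_N<0$.*

*(iii) If $\kappa=0$, then $\Lambda(s)>0$ for every $s>0$.*

*Proof.* (i) The Krein–Rutman theorem states that a compact positive operator on $C(\mathcal X)$ with positive spectral radius has a nonzero nonnegative eigenfunction for that radius. Let $g$ be such a function for $P_s^{2n_0}$, and put
$$\psi_s=\sum_{i=0}^{2n_0-1}e^{-i\Lambda(s)}P_s^ig .$$
This is an eigenfunction of $P_s$. It is strictly positive by Assumption 5(a) and $\frac12$-Hölder by Lemma A.2. Comparison with $\psi_s$ gives $ce^{n\Lambda(s)}\le P_s^n1\le Ce^{n\Lambda(s)}$. Integrating over $f$ and applying Lemma A.1 yields the limit.

(ii) Since a power of $P$ is compact, $I-P$ is Fredholm of index zero. Its kernel consists of the constants, by Assumption 5(a) and the maximum principle. Its range does not contain $1$, because $(I-P)g\le0$ at a minimum of $g$. We may therefore write
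$$\mathbb E\log w(D\Psi(u),f)=\lambda+(g-Pg)(u,f)$$
with $\lambda$ constant and $g$ continuous. Summation gives $\mathbb E\log w(D\Psi^n(u),f)=n\lambda+O(1)$ uniformly on $\mathcal X$. Lemma A.1 then shows that $\lambda=\lambda_N$.

If $\lambda\ge0$, Jensen's inequality gives $\Lambda\ge0$. If $\lambda<0$, fix $n$ for which the last expectation is at most $-1$ on $\mathcal X$. Then $P_s^n1\le1-s+Cs^2<1$ for small $s>0$, so $\kappa>0$.

(iii) Suppose $\Lambda(s)=0$ for some $s>0$. Since $\Lambda$ is convex and nonnegative, $\Lambda(s/2)=0$. The Cauchy–Schwarz inequality gives $P_{s/2}\sqrt{\psi_s}\le\sqrt{\psi_s}$. Choose $c$ so that $g=\sqrt{\psi_s}-c\psi_{s/2}$ has minimum zero. Then $P_{s/2}g\le g$, and Assumption 5(a) forces $g=0$.

Equality therefore holds in the Cauchy–Schwarz inequality. This means that, almost surely,
$$w(D\Psi(u),f)^s\,\psi_s(\Psi(u),D\Psi(u)f)=\psi_s(u,f).$$
Thus $w(D\Psi^n(u),f)\ge c$ almost surely, for all $n$. But this quantity is at most $\prod_{j\le n}\ell(\Psi_j,u_{j-1})$, which is arbitrarily small with positive probability by Assumption 4. ∎

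From now on, $H_s=r^s\psi_s(x)$. The function $H_\kappa$ is a martingale for the linearized dynamics. The next lemma corrects it for the nonlinear terms.

**Lemma 3.5.** *Suppose Assumptions 1–5 and $\kappa<\infty$. Let $s=\kappa$ if $\kappa>0$, and let $s>0$ be arbitrary if $\kappa=0$. There are constants $M,M_1,\delta_0$ and a function $G^-$ such that, with $\mathcal B=\{r+|p|^2\le M_1\gamma^2\}$,*
$$
\begin{aligned}
&cr^s-Cb^s\le G^-\le Cr^s&&\text{when }r\le1,\\
&\mathcal LG^-\ge\gamma^{2s}(1-C\mathbf 1_{\mathcal B})&&\text{when }|e|\le\delta_0.
\end{aligned}\tag{3.7}
$$
*If $\kappa>0$, there is also a function $G^+$ such that*
$$
\begin{aligned}
&c(r^\kappa+b^\kappa)\le G^+\le C(r^\kappa+b^\kappa)&&\text{when }r\le\delta_0,\\
&\mathcal LG^+\le C\gamma^{2\kappa}&&\text{when }|e|\le\delta_0.
\end{aligned}\tag{3.8}
$$

*Proof.* All drift estimates below are for sufficiently small $|e|$. If $\kappa=0$, take $M=1$ and $G^-=H_s-kb^s$ with $k$ large. Since $\Lambda(s)>0$, Lemma 3.2 gives $\mathcal LG^-\ge c(r^s+b^s)-C\gamma^{2s}$. This proves (3.7) for large $M_1$.

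Let $\kappa>0$. Put $a=\min\{1,\kappa\}/2$ and $J=H_{\kappa-a}b^a$. Since $\Lambda(\kappa-a)<0$, there is $c_1\in(0,1/2)$, independent of $M$, with
$$\mathbb EH'_{\kappa-a}\le(1-2c_1)H_{\kappa-a}+Cb^{\kappa-a}.$$
By (3.4),
$$(b')^a\le\big(1+2(1+|\xi|)^2/M\big)^ab^a+r^{2a}.$$
Given the current state, the right-hand side depends only on $\xi$, whereas $H'_{\kappa-a}$ depends only on $\Psi$. Choose $M$ so large that the coefficient of $b^a$ has expectation at most $1+c_1$. Multiplying the two estimates and using $b^{\kappa-a}r^{2a}\le b^\kappa+r^{2\kappa}$ gives the first of the following inequalities:
$$
\begin{aligned}
\mathcal LJ&\le-cr^{\kappa-a}b^a+C(b^\kappa+r^{\kappa+a}),\\
\mathcal Lb^\kappa&\le-cb^\kappa+Cr^{\kappa+a}+C\gamma^{2\kappa},\\
\mathcal LH_{\kappa+a}&\ge cr^{\kappa+a}-Cb^{\kappa+a},\\
|\mathcal LH_\kappa|&\le C(r^{\kappa-a}b^a+b^\kappa+r^{\kappa+a}).
\end{aligned}
$$
The other three follow from Lemma 3.2, because $\Lambda(\kappa)=0<\Lambda(\kappa+a)$.

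Set $W=k_1J+k_2b^\kappa-k_3H_{\kappa+a}$. Choose $k_1,k_2,k_3$ large, in this order. Then decrease $\delta_0$ and $\gamma_0$ until $Ck_3b^a\le1$ whenever $|e|\le\delta_0$. We obtain
$$\mathcal LW+|\mathcal LH_\kappa|\le-(r^{\kappa-a}b^a+b^\kappa)+C_*\gamma^{2\kappa}$$
for some constant $C_*$.

Define $G^\pm=H_\kappa\pm W$. Since $b\ge\gamma^2$, the expression in parentheses exceeds $(C_*+1)\gamma^{2\kappa}$ outside $\mathcal B$ if $M_1$ is large. This proves both drift bounds. The size bounds follow from Young's inequality, after decreasing $\delta_0$ so that $k_3H_{\kappa+a}\le H_\kappa/2$ for $r\le\delta_0$. ∎

The drift of $G^-$ may be negative on $\mathcal B$. There we use the curvature of the model, which converts observation noise along the ensemble into error across it.

**Lemma 3.6.** *Suppose Assumptions 1, 2 and 5, and let $M_1,M_2>0$. There are $n_2\ge1$ and $c,C>0$ with the following property. For each initial state with $r_0+|p_0|^2\le M_1\gamma^2$, there is $j\le n_2$ such that*
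$$\mathbb P\Big(r_j\ge M_2\gamma^2,\ \ |p_j|\le\gamma,\ \ \max_{i\le j}|e_i|\le C\gamma\Big)\ge c .$$

*Proof.* Given the current state and $\Psi$, the vector $p'$ is Gaussian on $S'$. By Lemma 2.2, its mean has norm at most $|e|/2+\gamma$, and its covariance lies between $\gamma^2I/4$ and $\gamma^2I$. Hence, if $|e|=O(\gamma)$, then $p'$ falls in any prescribed ball of $S'$ with radius $\gamma$ and center $O(\gamma)$ with probability bounded below. We use this fact twice.

Take $u_*,z$ from Assumption 5(b). Since $N\le m$, the line $\mathbb Rz$ is an intersection of finitely many $(N-1)$-planes. For at least one such plane $S_*$, we therefore have $D^2\Psi(u_*)[z,z]\notin D\Psi(u_*)S_*$ with positive probability. Let $z_S$ be the orthogonal projection of $z$ onto $S$. By Assumption 1, there are $c_0>0$, a neighborhood $O$ of $(u_*,S_*)$, and a set $\mathcal E$ of maps of positive probability such that
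$$\big|Q_{D\Psi(u)S}\,D^2\Psi(u)[z_S,z_S]\big|\ge c_0\qquad\text{for }(u,S)\in O,\ \Psi\in\mathcal E.\tag{3.9}$$

Let $O'$ be an open neighborhood of $(u_*,S_*)$ whose closure lies in $O$. Transition probabilities into open sets are lower semicontinuous. By Assumption 5(a) and compactness, there are $n_2,c$ such that for each $(u_0,S_0)$, some $1\le n<n_2$ satisfies
$$\mathbb P\big((u_n,D\Psi^n(u_0)S_0)\in O'\big)\ge c .$$
Intersect this event with the independent event that $|\xi_i|\le1$ for $i<n$. Lemma 2.2 then gives $|e_i|\le C\gamma$ for $i<n$ and $r_n\le C\gamma^2$. It also shows that $S_n$ is within $C\gamma$ of $D\Psi^n(u_0)S_0$, so $(u_n,S_n)\in O$.

Fix $t\ge1$. With conditional probability at least $c_t>0$, we have $|p_n-t\gamma z_{S_n}|\le\gamma$ and $\Psi_{n+1}\in\mathcal E$. Taylor expansion about $\bar v_n$ gives
$$
\hat e_{n+1}=D\Psi_{n+1}(\bar v_n)e_n-\tfrac12D^2\Psi_{n+1}(\bar v_n)[e_n,e_n]+O(\gamma^2+|e_n|^3).
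$$
Apply $Q_{S_{n+1}}$. By (2.4), the first term contributes at most $C\gamma|p_n|+Lr_n$. By (2.4) and (3.9), it follows that
$$r_{n+1}\ge\gamma^2\big(\tfrac12c_0t^2-Ct\big)-C_t\gamma^3,$$
where $C$ does not depend on $t$. Choose $t$ large and then $\gamma_0$ small, so that $r_{n+1}\ge M_2\gamma^2$. Finally, $|p_{n+1}|\le\gamma$ with conditional probability bounded below. On the resulting event, $|e_n|$ and $|e_{n+1}|$ are $O(\gamma)$. Take $j=n+1$. ∎

For a nonnegative function $Y$ of the filter state, let $\langle Y\rangle^+$ and $\langle Y\rangle^-$ be the upper and lower limits of $n^{-1}\sum_{j=1}^n\mathbb EY_j$ as $n\to\infty$. We write $\langle Y\rangle\asymp g$ if $cg\le\langle Y\rangle^-\le\langle Y\rangle^+\le Cg$. For numbers, $\asymp$ has the corresponding two-sided meaning.

**Theorem 2.** *Suppose Assumptions 1–5, and let $\kappa$ be defined by (3.1).*

*(i) If $0<\kappa<\infty$, there is $\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and $t>0$,*
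$$
\big\langle\mathbf 1_{\{|e|>\delta\}}\big\rangle\asymp\gamma^{2\kappa},\qquad
\big\langle|e|^t\big\rangle\asymp\gamma^{\min\{t,2\kappa\}}.\tag{3.10}
$$
*Moreover, there is $\delta'>0$, independent of $\gamma$, such that*
$$\mathbb E\tau_\delta\asymp\gamma^{-2\kappa}\qquad\text{whenever }|e_0|\le\delta'.\tag{3.11}$$

*(ii) If $\kappa=\infty$, then $\langle|e|^t\rangle\asymp\gamma^t$ for every $t>0$.*

*(iii) If $\kappa=0$, then for every $s>0$ we have $\langle|e|^2\rangle^-\ge c\gamma^{2s}$, and $\mathbb E\tau_\delta\le C\gamma^{-2s}$ for all sufficiently small $\delta$.*

*Proof.* **Step 1: upper bound on the divergence time.** Let $\kappa<\infty$, and take $s,\delta_0,G^-$ from Lemma 3.5. We may assume $L\delta_0+\gamma\le1$. Put $\tau=\tau_{\delta_0}$ and suppose $|e_0|\le\delta_0$. By (2.7), $r_{j\wedge\tau}\le1$ for all $j$.

Choose $M_3$ so that $Y=(G^--M_3\gamma^{2s})_+$ vanishes on $\mathcal B$. Then $\mathcal LY\ge0$ whenever $|e|\le\delta_0$. On $\mathcal B$ this holds because $Y=0$, and elsewhere it follows from (3.7) and Jensen's inequality. Thus $Y_{j\wedge\tau}$ is a submartingale with values in $[0,C]$.

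For large $M_2$, the event in Lemma 3.6 implies $Y_j\ge\gamma^{2s}$ and $j<\tau$. By the Markov and submartingale properties,
$$
\mathbb E\big[Y_{(j+n_2)\wedge\tau}-Y_{j\wedge\tau}\big]\ge c\gamma^{2s}\,\mathbb P\big(j<\tau,\ (u_j,V_j)\in\mathcal B\big).
$$
Sum over $j$. The number $Z$ of visits to $\mathcal B$ before $\tau$ then satisfies $\mathbb EZ\le C\gamma^{-2s}$. Using (3.7) once more,
$$C\ge\mathbb EG^-_{n\wedge\tau}-G^-_0\ge\gamma^{2s}\big(\mathbb E[n\wedge\tau]-C\,\mathbb EZ\big).$$
Hence $\mathbb E\tau\le C\gamma^{-2s}$. This also holds when $|e_0|>\delta_0$, since then $\tau=0$. It applies to every $\tau_\delta$ with $\delta\le\delta_0$.

**Step 2: lower bounds on the error.** By Step 1 and the strong Markov property, the $i$th visit to $\{|e|>\delta_0\}$ after time zero has expected time at most $iT$, where $T=1+C\gamma^{-2s}$. By Markov's inequality, at least $\lfloor n/(2T)\rfloor$ visits occur by time $n$ with probability at least $1/2$. Therefore
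$$\big\langle\mathbf 1_{\{|e|>\delta_0\}}\big\rangle^-\ge c\gamma^{2s}.$$
This completes (iii).

For any $\kappa$, the vector $p_j$ is conditionally Gaussian with variance at least $\gamma^2/4$ in some direction. So $\mathbb E|e_j|^t\ge c\gamma^t$ for $j\ge1$. We have now proved the lower bounds in (3.10). Part (ii) follows from this estimate and Theorem 1(ii).

**Step 3: frequency of large errors.** Let $0<\kappa<\infty$ and $\delta\le\delta_0$. Define
$$
G=\begin{cases}\min\{G^+,\beta\},&r\le\delta_0,\\ \beta,&r>\delta_0.\end{cases}
$$
By (3.8), we can choose the constant $\beta>0$ so that $G<\beta$ implies $|e|\le\delta/(2L)$. At such a state, $r'\le\delta_0$ by (2.7), so $G'\le G^{+\prime}$. At every other state, $G'\le\beta=G$. Consequently,
$$\mathcal LG\le C\gamma^{2\kappa}\quad\text{everywhere}.$$

Choose $\delta'>0$ so that $|e|\le\delta'$ implies $G\le\beta/2$. If $|e_0|\le\delta'$, optional stopping gives
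$$\beta=\mathbb EG_{\tau_\delta}\le\beta/2+C\gamma^{2\kappa}\,\mathbb E\tau_\delta .$$
Together with Step 1, this proves (3.11).

Apply Lemma 3.3 with $\delta'$. For the resulting $n$ and any initial state,
$$\mathbb EG_{j+n}-\mathbb EG_j\le C\gamma^{2\kappa}-c\,\mathbb P(\delta<|e_j|\le R_0+1).$$
Average over $j$, and bound $\mathbb P(|e_j|>R_0+1)$ by (3.5) with $t=2\kappa$. Since $G$ is bounded, we obtain $\langle\mathbf 1_{\{|e|>\delta\}}\rangle^+\le C_\delta\gamma^{2\kappa}$.

**Step 4: moments.** All moments of $|e_j|$ are bounded in $j$ by (3.5). Let $t\ne\kappa$, so that $\Lambda(t)\ne0$. Averaging (3.2) for $H_t$ over time gives
$$|1-e^{\Lambda(t)}|\,\langle H_t\rangle^+\le\varepsilon\langle r^t\rangle^++C_\varepsilon\langle d^t\rangle^+ .$$
For small $\varepsilon$, it follows that $\langle r^t\rangle^+\le C\langle d^t\rangle^+$. Averaging (3.3) with $s=t/2$ gives $\langle|p|^t\rangle^+\le C(\langle r^t\rangle^++\gamma^t)$. Thus
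$$\langle|e|^t\rangle^+\le C_1\big(\gamma^t+\langle|e|^{2t}\rangle^+\big)$$
for some constant $C_1$. Fix $\delta\le\delta_0$ with $C_1\delta^t\le1/2$, and use
$$|e|^{2t}\le\delta^t|e|^t+C\mathbf 1_{\{|e|>\delta\}}+C(|e|-R_0)_+^{2t}.$$
Step 3 and (3.5) give $\langle|e|^t\rangle^+\le C(\gamma^t+\gamma^{2\kappa})$. The case $t=\kappa$ follows from the case $t=2\kappa$ by Jensen's inequality. ∎

**Corollary 3.7.** *Under Assumptions 1–5, as $\gamma\to0$,*
$$
\begin{aligned}
\langle|e|^2\rangle^+=O(\gamma^2)&\iff\mu_N\le0,\\
\langle|e|^2\rangle^+=O(\gamma^\varepsilon)\text{ for some }\varepsilon>0&\iff\lambda_N<0 .
\end{aligned}
$$
*If $\lambda_N<0<\mu_N$, then $\langle|e|^2\rangle\asymp\gamma^{2\kappa}$, where $\kappa$ is the unique number in $(0,1)$ satisfying*
$$\lim_{n\to\infty}\frac1n\log\mathbb E\,\sigma_N(D\Psi^n(u))^\kappa=0 .$$

*Proof.* By Lemma 3.4 and convexity, $\kappa\ge1$ is equivalent to $\Lambda(1)\le0$, and $\kappa>0$ is equivalent to $\lambda_N<0$. Apply Theorem 2 with $t=2$, recalling that $\varphi^s=\sigma_N^s$ for $s\le1$. ∎

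**Remark 3.8.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the Lyapunov exponents of a stationary distribution of $(u_j)$, with $\lambda_i=\lambda_1$ for $i<1$. For $l=\lfloor s\rfloor$, Jensen's inequality gives
$$\Lambda(s)\ge\lambda_N+\lambda_{N-1}+\dots+\lambda_{N-l+1}+(s-l)\lambda_{N-l}.$$
So $\kappa$ is bounded by a Kaplan–Yorke sum taken upwards from $\lambda_N$. In particular, $\lambda_1>0$ implies $\kappa<\infty$ for every $N\le m$.

**Example 3.9.** The two criteria in Corollary 3.7 can disagree for every $N\le m$. Let $g$ be a smooth diffeomorphism of $\mathbb R^m$ with $g(0)=0$, $Dg(0)=2I$ and $g(v)=v/2$ outside a ball. Choose it so that $D^2g(0)[z,z]\notin\mathbb Rz$ for some $z$. Let $\Omega$ be a uniform random rotation. Independently of $\Omega$, put $\Psi=\Omega g$ with probability $a\in(1/3,1/2)$, and $\Psi=\Omega/2$ otherwise.

Assumptions 1 and 3–5 hold with $\mathcal A=\{0\}$, since one step makes the flag uniform. All Lyapunov exponents equal $(2a-1)\log2<0$. However,
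$$\Lambda(s)=\log\big(a2^s+(1-a)2^{-s}\big),\qquad \kappa=\log_2\frac{1-a}{a}\in(0,1).$$
Thus no ensemble with $N\le m$ attains $O(\gamma^2)$, and every $\kappa\in(0,1)$ occurs.

### 3.4. The Lorenz '96 and Galerkin Navier–Stokes equations

Consider
$$\frac{du}{dt}=-\mathsf Au+\mathsf B(u,u)+\mathsf F,\qquad u\in\mathbb R^m,\tag{3.12}$$
where $\langle\mathsf Au,u\rangle\ge\nu|u|^2$ for some $\nu>0$, and $\mathsf B$ is symmetric and bilinear with $\langle\mathsf B(u,u),u\rangle=0$. We assume that
$$\text{the matrices }\mathsf B(z,\cdot),\ z\in\mathbb R^m,\text{ generate the Lie algebra }\mathfrak{sl}(m).\tag{3.13}$$
This condition was used in [4] to prove chaos. It holds for the Lorenz '96 equations with $m\ge9$ by Lemma A.3. It also holds for the two-dimensional Navier–Stokes equations on a torus in vorticity form, truncated to frequencies $|k|_\infty\le k_{\max}$ with $k_{\max}\ge392$. This is the computer-assisted result [5, Theorem 2.13], applied with all modes forced.

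Let $\Phi^h$ be the time-$h$ map of (3.12), and put
$$\Psi_j=\Phi^h+\eta_j,$$
where the kicks $\eta_j$ are i.i.d. with a Lebesgue density supported in $B(R)$. Since $|\Phi^h(u)|\le e^{-\nu h}|u|+h|\mathsf F|$, the ball of radius $\rho=(h|\mathsf F|+R)/(1-e^{-\nu h})$ is invariant. We multiply $\mathsf B(u,u)$ by a smooth compactly supported function $0\le\chi\le1$ that equals one on $B(2\rho+2h|\mathsf F|)$. This does not change true trajectories starting in $B(\rho)$.

**Proposition 3.10.** *Suppose (3.13).*

*(i) For every $h$ outside a discrete subset of $(0,\infty)$, every $R>0$ and every kick density, Assumptions 1 and 3 hold with $\mathcal A=B(\rho)$.*

*(ii) There is $h_0>0$ with the following property. If $h\le h_0$, $R\ge3/h$ and the density is positive on $B(R)$, then Assumptions 1 and 3–5 hold, and $\kappa<\infty$. Here $\mathcal A$ is the closure of the set of states reachable from the origin.*

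*Proof.* Assumption 1 follows from the cutoff and the energy estimate. Until we reach Assumption 4, we use the analytic equation without cutoff, which agrees with the modified one along the true trajectories.

*Products of derivatives.* Let $\Theta$ be the time-one map of $\dot z=\mathsf B(z,z)$. It preserves norms and volume, and time reversal gives $D\Theta(z)^{-1}=D\Theta(-\Theta(z))$. Thus the products
$$\Pi_n(z_1,\dots,z_n)=D\Theta(z_n)\cdots D\Theta(z_1),\qquad |z_i|<1,\quad n\ge1,$$
form a path-connected subgroup of $SL(m)$. By Yamabe's theorem [20], every path-connected subgroup of a Lie group is a Lie subgroup. Here its Lie algebra contains $\frac{d}{dt}D\Theta(tz)|_{t=0}=2\mathsf B(z,\cdot)$, so the subgroup is $SL(m)$.

By Sard's theorem, some $\Pi_n$ has a regular point. Appending factors shows that each element of $SL(m)$ is the image of a regular point of some $\Pi_n$. The sets of such images are open, and they increase with $n$ because $D\Theta(0)=I$. One value of $n$ therefore serves for all of $SO(m)$.

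The map $\Theta_h(z)=h\Phi^h(z/h)$ is the time-one map of $\dot z=-h\mathsf Az+\mathsf B(z,z)+h^2\mathsf F$. It converges smoothly on compact sets to $\Theta$ as $h\to0$. By the implicit function theorem and compactness, the following holds for all small $h$:

$(*)$ Every rotation is a value of the product $D\Phi^h(u_n)\cdots D\Phi^h(u_1)$, normalized to determinant one, at a regular point with $|u_i|<1/h$.

By analyticity in $h$, this normalized product has a regular point in $(\mathbb R^m)^n$ for every $h$ outside a discrete set.

*Assumption 3.* Fix $x\in\mathcal X$. The change of variables $(\eta_1,\dots,\eta_{n+1})\mapsto(u_1,\dots,u_{n+1})$ is an analytic diffeomorphism. Hence the analytic map from the kicks to the state of the flag chain at time $n+1$ is a submersion somewhere, and so almost everywhere.

Given $\varepsilon$, choose a compact set of kick sequences of probability at least $1-\varepsilon$ on which this map is a submersion and the joint density is bounded. The image of this part of the law has a bounded density, uniformly for initial states near $x$. Compactness of $\mathcal X$ gives Assumption 3, with $\pi$ the Lebesgue measure on $\mathcal A$. This applies to both choices of $\mathcal A$ and proves (i). We now assume the hypotheses of (ii).

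*Assumption 5.* For small $h$, the flow without kicks brings $\mathcal A$ into $\{|u|<1/h\}$ in bounded time. One step with a kick of size less than $3/h$ connects any two points of this open ball. We can therefore reach the origin and, by $(*)$, return to it with any prescribed flag. From there we can reach any attainable state with any flag, because the derivatives are invertible. Continuity and positivity of the density give (a).

For (b), choose $z$ with $\mathsf B(z,z)\ne0$. As $h\to0$, we have $D\Theta_h(0)z\to z$ and $D^2\Theta_h(0)[z,z]\to2\mathsf B(z,z)$. The latter vector is orthogonal to $z$, so (b) holds at $u_*=0$ for small $h$.

*Assumption 4.* For $|u|\le\rho+h|\mathsf F|$ and any $v$,
$$\langle\chi(v)\mathsf B(v,v)-\mathsf B(u,u),\,v-u\rangle\le6|\mathsf B||u||v-u|^2 .$$
Indeed, if $\chi(v)=1$, the left-hand side equals $2\langle\mathsf B(u,v-u),v-u\rangle$. Otherwise $|v|\ge2|u|$, and the left-hand side is at most $|\mathsf B|(|v|^2|u|+|u|^2|v|)$.

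A solution starting in $B(h)$ stays in $B(h+h|\mathsf F|)$ for one cycle. Hence $\ell(\Psi,u)\le e^{-\nu h/2}$ on $B(h)$ when $h$ is small. The true state can enter $B(h)$ in bounded time and remain there for any prescribed number of cycles, with probability bounded below uniformly on $\mathcal A$. This gives Assumption 4.

*Finiteness of $\kappa$.* Write $\operatorname{diag}(2,1,\dots,1,\frac12)=\Pi_k(z_1,\dots,z_k)$. For small $h$, the derivative along any path sufficiently close to the loop $0,z_1/h,\dots,z_k/h,0$ is close to this matrix. All such derivatives preserve a fixed cone about the first axis and expand its vectors by at least $3/2$. The true state follows the loop $i$ times with probability at least $c^i$. Since $\varphi^s\ge\sigma_1^{s-N}\sigma_N^N$ for $s\ge N$, we get $\Lambda(s)>0$ for large $s$. ∎

In the setting of (ii), Theorem 2 therefore applies to every $2\le N\le m$. For weak forcing, we also obtain a sufficient ensemble size from the deterministic equation alone.

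**Corollary 3.11.** *Fix $h$ and $R$ as in Proposition 3.10(i) or (ii), and suppose Assumption 2. Assume that (3.12) contracts $N$-dimensional volumes on its global attractor $\mathcal A_0$, that is,*
$$\sup_{u\in\mathcal A_0}\varphi^N(D\Phi^{nh}(u))<1\quad\text{for some }n.$$
*If $\mathbb E|\eta_1|^2$ is small enough, then $\kappa>N$. Consequently, for small $\delta$ and sufficiently small $|e_0|$,*
$$\mathbb E\tau_\delta\ge c\gamma^{-2N},\qquad \mathbb E\big[|e_j|^2;\tau_\delta>j\big]\le C(\theta^j+\gamma^2).$$
*In the setting of (ii), moreover, $\limsup_{j\to\infty}\mathbb E|e_j|^2\le C\gamma^2$ for every initial error.*

*Proof.* The function $\varphi^N$ is continuous and submultiplicative, and $\mathcal A_0$ attracts $B(\rho)$ uniformly. Hence there is $k$ with $\varphi^N(D\Phi^{kh})\le1/4$ on $B(\rho)$. By uniform continuity in the kicks, $\mathbb E\varphi^N(D\Psi^k)\le1/2$ on $B(\rho)$ if $\mathbb E|\eta_1|^2$ is small. Submultiplicativity and the Markov property give $\Lambda(N)<0$, so $\kappa>N$. Apply Theorem 1 with $s=N$ and $s=1$. ∎

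The volume contraction assumed here is the condition used to bound attractor dimensions in [9].

## 4. Summary and discussion

We have analyzed the ETKF with multiplicative inflation for every ensemble size $2\le N\le m$. Under Assumptions 1–5, one exponent $\kappa$ governs the error. When it is positive and finite, the mean divergence time has order $\gamma^{-2\kappa}$, and the time-averaged $t$th moment has order $\gamma^{\min\{t,2\kappa\}}$. This answers the question raised in [19] for this class of models. To obtain a mean squared error of order $\gamma^2$, one must count the singular values whose *means* grow exponentially and take one more member than that. The constants are uniform in $\alpha\ge5L^{3/2}$, so stronger inflation cannot make up for missing members.

The results have two consequences for numerical experiments. First, when $0<\kappa<1$, a run much shorter than $\gamma^{-2\kappa}$ cycles is unlikely to contain the bursts that determine the mean squared error. Second, these bursts require nonlinearity. For an affine model the remainder in (2.5) vanishes, so the observation noise never feeds the error across the ensemble.

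The scope is limited in several ways. The state space is finite-dimensional, the state is fully observed, and the noise is small. The forcing may have arbitrarily small variance, but our constants depend on its law and on $m$. The theorems therefore do not cover autonomous dynamics or the untruncated Navier–Stokes equations, and they do not contradict the autonomous experiments in [18]. An infinite-dimensional version would need control of a noncompact flag process. For partial observations, the analysis step still preserves the affine hull of the ensemble. The main additional task there is to replace (2.6) and the admissibility bound by observability estimates along the moving ensemble span.

## Appendix A. Auxiliary lemmas

The integral in the first lemma is a spherical function on $GL(m)$, and estimates of this kind belong to Harish-Chandra's theory [12]. We give an elementary proof of the case we need.

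**Lemma A.1.** *Let $A\in GL(m)$ and $s>0$. With constants depending only on $m,N,s$,*
$$
c\,\varphi^s(A)\le\int w(A,f)^s\,df\le C\Big(1+\log\frac{\sigma_1}{\sigma_N}\Big)\varphi^s(A),\qquad
\Big|\int\log w(A,f)\,df-\log\sigma_N\Big|\le C .
$$

*Proof.* We may take $A=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Let $\Gamma$ be an $m\times N$ standard Gaussian matrix. Its first $N-1$ columns and all its columns span a uniform flag $f$. By rotation invariance, $f$ is independent of the distance $\chi$ from the last column to the span of the others. The corresponding distance for $A\Gamma$ is $\chi w(A,f)$, and
$$\big(\chi w(A,f)\big)^{-2}=\big[(\Gamma^*A^2\Gamma)^{-1}\big]_{NN}.$$
By invariance under right rotations, this has the law of $\sum_{i\le N}\vartheta_i^2/\sigma_i(A\Gamma)^2$, where $\vartheta$ is uniform on the unit sphere of $\mathbb R^N$ and independent of $\Gamma$.

Let $\Gamma_0$ be the top $N\times N$ block of $\Gamma$. Then
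$$\sigma_i\,\sigma_N(\Gamma_0)\le\sigma_i(A\Gamma)\le\sigma_i|\Gamma|,\qquad i\le N.$$
The variables $\chi$, $\sigma_N(\Gamma_0)$ and $|\Gamma|$ have finite positive moments and integrable logarithms. It therefore suffices to prove the assertions with $w$ replaced by
$$Y=\Big(\sum_{i\le N}\vartheta_i^2/\sigma_i^2\Big)^{-1/2}.$$
We have $\sigma_N\le Y\le\min\{\sigma_1,\sigma_N/|\vartheta_N|\}$, which proves the logarithmic estimate.

Put $\beta_i=\min\{1,\sigma_i/t\}$ and $F(t)=\prod_{i\le N}\beta_i$. If $Y>t$, the segment from $0$ to $\vartheta$ lies in the box $\prod_i[-\beta_i,\beta_i]$. Comparing volumes gives $\mathbb P(Y>t)\le CF(t)$.

If $t\le\sigma_1$, then $\beta_1=1$. On the part of the sphere lying over the box $\{|\vartheta_i|\le\beta_i/\sqrt N,\ i\ge2\}$, we have $Y\ge t/\sqrt N$. Hence $\mathbb P(Y\ge t/\sqrt N)\ge cF(t)$.

As a function of $\log t$, the quantity $\log(t^sF(t))$ has slope $s-\#\{i\le N:\sigma_i<t\}$. Its maximum on $(0,\sigma_1]$ is therefore attained at $t=\sigma_{N-\lfloor s\rfloor}$, where $t^sF(t)=\varphi^s(A)$. This gives the lower bound. The upper bound follows from
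$$\mathbb EY^s\le\sigma_N^s+C\int_{\sigma_N}^{\sigma_1}t^sF(t)\,\frac{dt}{t}.\qquad∎$$

The next lemma is an instance of interpolation of compact operators in the sense of Lions and Peetre [15].

**Lemma A.2.** *Let $\mathcal X$ be a compact metric space. Let $T$ be compact on $C(\mathcal X)$ and bounded on $\operatorname{Lip}(\mathcal X)$. Then every continuous $\psi$ with $T\psi=\psi$ is $\frac12$-Hölder.*

*Proof.* Define
$$\mathcal K(t,g)=\inf\{\|g_0\|_\infty+t\|g_1\|_{\rm Lip}:g=g_0+g_1\}.$$
Lipschitz functions are dense and $T$ is compact, so $\varepsilon(t)=\sup_{\|g\|_\infty\le1}\mathcal K(t,Tg)$ tends to zero as $t\to0$. Let $D\ge2$ bound the norm of $T$ on $\operatorname{Lip}(\mathcal X)$. If $\varepsilon(t)\le1/D$, every splitting $\psi=g_0+g_1$ gives
$$\mathcal K(t,\psi)\le\varepsilon(t)\|g_0\|_\infty+Dt\|g_1\|_{\rm Lip}\le D^{-1}\big(\|g_0\|_\infty+D^2t\|g_1\|_{\rm Lip}\big).$$
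Thus $\mathcal K(t,\psi)\le D^{-1}\mathcal K(D^2t,\psi)$ for small $t$, and iteration yields $\mathcal K(t,\psi)\le C\sqrt t$. Finally, $|\psi(x)-\psi(x')|\le2\mathcal K(\operatorname{dist}(x,x'),\psi)$. ∎

The generation property for the Lorenz '96 equations is due to [4]. We include a short verification.

**Lemma A.3.** *Condition (3.13) holds for $\mathsf B(u,u)_i=(u_{i+1}-u_{i-2})u_{i-1}$, $i\in\mathbb Z/m\mathbb Z$, if $m\ge9$.*

*Proof.* Let $E_{i,j}$ denote the elementary matrices. The matrices $\mathsf B(z,\cdot)$ span the same space as the traceless matrices
$$Z_l=E_{l-1,l-2}+E_{l+1,l+2}-E_{l+2,l+1}-E_{l+1,l-1}.$$
For $m\ge9$, direct multiplication gives $[Z_0,Z_4]=E_{3,1}$ and $[Z_0,E_{4,2}]=E_{4,1}$. By cyclic symmetry, the generated algebra contains $E_{l+2,l}$, and hence $E_{l+3,l}$, for every $l$. Steps of lengths two and three connect any two indices. Commutators along simple paths therefore give every $E_{i,j}$ with $i\ne j$, and these generate $\mathfrak{sl}(m)$. ∎
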